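# When Do Detection Delays Compound? A Spectral Threshold for Piecewise i.i.d. Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise i.i.d. bandits in which the learner must announce each changepoint before the next one occurs, with false alarm probability $\delta$. A late alarm leaves fewer samples for detecting the following change, so delays can compound. Earlier work excludes this by sufficient separation assumptions. We determine when it happens. For Gaussian rewards and global changes that move all arms by equal amounts, the best success probability of a restarting policy is the probability that an explicit random tridiagonal matrix has norm at most one, up to small explicit corrections. The same law binds policies with unlimited memory when each change displaces the optimal arm and leaves the others fixed. This gives a necessary and sufficient separation condition and an exact gap-dependent regret constant. For evenly spaced changes of size $\Delta$, the critical spacing is $8\sigma^2\log(1/\delta)/\Delta^2$, twice what a single change needs. Below it, only boundedly many changes can be followed, and above it, polynomially many in $1/\delta$. At the critical spacing the number has order $(\log(1/\delta))^{1/3}$, and we identify its limit law.

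## 1. Introduction

We consider a bandit with $K$ arms whose means are constant between $G$ unknown changepoints. An actively adaptive learner tests the rewards for a change, raises an alarm, and starts again. The alarms can matter in their own right. If the arms are treatments and a pathogen becomes resistant to the one in use, each episode of resistance should be reported promptly, and false reports should be rare.

Mukherjee and Maillard (2019) drew attention to the *compounded* delay of such a learner. An oracle restarted exactly at one changepoint has a whole segment in which to estimate the current means. A real learner has only what remains after its previous alarm. Their separation assumption requires the oracle's delay to be at most a fraction $\eta\in(0,1)$ of the next segment. This suggests a question:

> If the oracle can detect every change in time, when can a real learner do so too?

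The answer depends on the whole sequence of changes, through one eigenvalue. Our contributions are the following.

**1. Problem complexity.** We associate a tridiagonal matrix with the segment lengths and changepoint gaps. The oracle succeeds when its diagonal entries are below one. A real learner succeeds when its largest eigenvalue $H^*$ is below one.

**2. Algorithm.** A simple policy without forced exploration attains this threshold. It knows neither $T$, $G$ nor the gaps.

**3. Matching bounds.** Theorems 1–3 bound the success probability on both sides by the distribution function of one random eigenvalue. They are non-asymptotic and hold for every $G$. They yield the threshold, the behaviour at the threshold, the critical value of $\eta$ (which is $1/3$ for equal segments), and the regret cost of announcing every change.

**Table 1: Conditions for detecting every change in time**

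| Work | Condition | Status |
|---|---|---|
| Cao et al. (2019), Yu et al. (2020), Besson et al. (2022) | Each segment is long compared with the delay bounds at its ends | Sufficient |
| Mukherjee and Maillard (2019) | Oracle delay $\le\eta\,\times$ next segment | Critical $\eta$ in Corollary 3 |
| This paper | $H^*<1$ | Sharp |

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the results, Section 5 illustrates them, Section 6 discusses related work, and Section 7 concludes. Proofs are in the appendices.

## 2. Problem Setup

### 2.1 Preliminaries

Let $1=t_0<t_1<\dots<t_G<t_{G+1}=T+1$. Segment $g$ is $[t_g,t_{g+1}-1]$ and has length $L_g$. In it, arm $i$ gives independent $\mathcal N(\mu_{i,g},\sigma^2)$ rewards, with $\sigma$ known. The changepoint and optimality gaps are

$$\Delta^{chg}_{i,g}=|\mu_{i,g}-\mu_{i,g-1}|,\qquad \Delta^{opt}_{i,g}=\max_j\mu_{j,g}-\mu_{i,g}.$$

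At least one mean changes at each changepoint. We write $\beta=\log(1/\delta)$, and $\Phi$ for the standard normal distribution function.

In each round a policy pulls an arm, sees its reward, and may raise an alarm. Let $\tau_g$ be the time of its $g$-th alarm, or $\infty$ if there is none. The delay is $D_g=\tau_g-t_g+1$, with $\tau_0=D_0=0$.

**Definition 1 (Tracking).** Alarm $g$ is *early* if $D_g\le0$, *on time* if $1\le D_g\le L_g$, and *late* otherwise. The event $\mathsf{Track}$ says that alarms $1,\dots,G$ are on time. The event $\mathsf{Miss}$ says that one of them is not, and that the first such alarm is late.

**Definition 2 (Policies).** A policy is *reliable* if, in every environment and for every $g\le G+1$,

$$\mathbb P(\text{alarms }1,\dots,g-1\text{ are on time and alarm }g\text{ is early})\le\delta .$$

A policy is *restarting* if, at the start and after each alarm, it launches a procedure and runs it on new rewards until it alarms. The procedure may be chosen using the whole past, but it must alarm with probability at most $\delta$ in every stationary environment.

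Every restarting policy is reliable. A general reliable policy may also use old rewards as evidence of a new change.

Our bounds match in two settings.

**Assumption 1 (Global changepoints).** $\Delta^{chg}_{i,g}=\Delta_g$ for every arm $i$.

**Assumption 2 (Resistance).** Each segment has a unique optimal arm $i^*_g$. Changepoint $g$ moves only arm $i^*_{g-1}$, by $\Delta_g$, and $i^*_g\ne i^*_{g-1}$.

### 2.2 Regret Definition

The regret is $R_T=\sum_{g=0}^G\sum_i\Delta^{opt}_{i,g}N_{i,g}$, where $N_{i,g}$ counts the pulls of arm $i$ in segment $g$.

### 2.3 Problem Complexity

Comparing $n$ samples before a change with $d$ samples after it has effective sample size

$$I(n,d)=\frac{nd}{n+d},\qquad I(0,0)=0 .$$

For $x\in[0,\infty)^G$, let $M(x)$ be the symmetric tridiagonal matrix with

$$M_{g,g}=x_g\Big(\frac1{L_{g-1}}+\frac1{L_g}\Big),\qquad M_{g,g+1}=\frac{\sqrt{x_gx_{g+1}}}{L_g},$$

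and let $H(x)$ be its largest eigenvalue. The function $H$ is homogeneous of degree one. It is nondecreasing in each $x_g$, because the entries are nonnegative.

Think of $x_g$ as the effective sample size needed to detect change $g$. The first $d_g$ rounds of segment $g$ serve to detect change $g$, and the rest form the baseline for change $g+1$.

**Lemma 1 (Delays and the eigenvalue).** Let $d_0=0$, $d_g\in[0,L_g]$, and $I_g=I(L_{g-1}-d_{g-1},d_g)$.

(a) If $x_g\le I_g$ for all $g$, then $H(x)\le1$.

(b) If for some $g\ge1$ we have $d_g=L_g$ and $x_k\ge I_k$ for all $k\le g$, then $H(x)\ge1$.

(c) If all $x_g>0$ and $H(x)<1$, then the recursion

$$d_0(x)=0,\qquad \frac1{d_g(x)}=\frac1{x_g}-\frac1{L_{g-1}-d_{g-1}(x)}\tag{1}$$

gives $0<d_g(x)<L_g$ for all $g\ge1$. Moreover, $x_g\le I_g$ for all $g$ implies $d_g\ge d_g(x)$ for all $g$, and $x_g\ge I_g$ for all $g$ implies $d_g\le d_g(x)$ for all $g$.

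The proof is in Appendix A. Given gaps $\Delta_1,\dots,\Delta_G>0$, the **problem complexity** is

$$H^*=H(h),\qquad h_g=\frac{2\sigma^2\beta}{\Delta_g^2}.$$

Its random counterpart uses independent standard normal variables $\xi_1,\dots,\xi_G$:

$$H_z=H(x(z)),\qquad x_g(z)=\frac{\sigma^2\,(z+\xi_g)_+^2}{\Delta_g^2}.$$

## 3. Algorithm

After each restart the policy selects an arm and monitors it. It compares an initial block of rewards with a recent block, with block lengths taken from a geometric grid.

**Algorithm 1: Select and Monitor (SAM)**

*Input:* $\delta\in(0,1)$, resolution $\gamma\in(0,1/4]$, integer $w\ge1$.

*Definition:* $u_k=\lceil(1+\gamma)^{k-1}\rceil$ for $k\ge1$.

1. Pull each arm $w$ times and select an arm with the largest average.
2. Pull the selected arm repeatedly. Call these rewards $X_1,X_2,\dots$
3. After observing $X_N$, consider all positive integers $j,k,q$ with $N=q\lceil\gamma u_k\rceil$ and $u_j+u_k\le N$. Raise an alarm and return to line 1 if, for one of them,

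$$\frac{\sqrt{I(u_j,u_k)}}{\sigma}\,\big|\bar X_{1:u_j}-\bar X_{N-u_k+1:N}\big|\ \ge\ \sqrt{2\log\frac{9j^2k^2q^2}{\delta}} .$$

**Running time.** With stored prefix sums, round $t$ takes $O(\gamma^{-2}\log^2(et))$ operations.

## 4. Main Results

Write $L_{\min}=\min_gL_g$ and $\Gamma=\max_gL_{g-1}/L_g$, and put

$$J=\frac{2\log(eT)}\gamma,\qquad Q=\frac{4(1+\Gamma)J^2}{\gamma^2},\qquad z_+=\sqrt{2\log\frac{9Q^2}\delta},\qquad z_\delta=\Phi^{-1}(1-\delta).$$

**Theorem 1 (Guarantee for SAM).** SAM is a restarting policy. If $Kw+3\le\gamma L_{\min}$, then for any choice of $\Delta_1,\dots,\Delta_G>0$,

$$\mathbb P(\mathsf{Miss})\le\mathbb P(H_{z_+}\ge1-4\gamma)+\varepsilon_{sel},\qquad \mathbb P(\mathsf{Track})\ge1-\mathbb P(\mathsf{Miss})-G\delta,$$

where

$$\varepsilon_{sel}=\sum_{g=1}^G\ \sum_{i:\,\Delta^{chg}_{i,g}<\Delta_g}\exp\Big(-\frac{w(\Delta^{opt}_{i,g-1})^2}{4\sigma^2}\Big).$$

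The same holds for $\sigma$-sub-Gaussian rewards if the $\xi_g$ instead have the tail $\mathbb P(\xi_g>u)=e^{-u^2/2}$, $u\ge0$. This covers rewards in $[0,1]$, with $\sigma=1/2$.

Under Assumption 1 we have $\varepsilon_{sel}=0$.

**Theorem 2 (Lower bound for restarting policies).** Suppose $\Delta^{chg}_{i,g}\le\Delta_g$ for all $i,g$. Every restarting policy satisfies

$$\mathbb P(\mathsf{Track})\le\mathbb P(H_{z_\delta}\le1),\qquad \mathbb P(\mathsf{Miss})\ge(1-\delta)^G\,\mathbb P(H_{z_\delta}>1).$$

**Theorem 3 (Lower bound with unlimited memory).** Suppose changepoint $g$ moves only one arm $i_g$, by $\Delta_g$, and $i_g\ne i_{g+1}$ for all $g<G$. Let $2/L_{\min}\le\gamma\le1/4$. For every $z\ge0$, every reliable policy satisfies

$$\mathbb P(\mathsf{Track})\le\mathbb P\big(H_z\le(1+\gamma)^2\big)+GJ^2\delta e^{z^2/2}.$$

**Proof (Outline).** Given the past, we compare the effective sample size at which alarm $g$ occurs with $x_g(z)$. A quantile coupling turns these comparisons into pathwise inequalities with independent $\xi_g$. Lemma 1 converts them into a statement about $H_z$. The full proofs are in Appendices B–D.

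**Discussion 1.** Both lower bounds allow the policy to be tuned to the true environment, as long as it keeps its false alarm guarantee in the others. Theorem 3 shows that bandit feedback alone can make delays compound. A pull spent confirming that the old arm has changed cannot also supply a baseline for the new arm.

The corollaries use the following regime, in which all lengths and gaps may depend on $\delta$. It allows $\delta=1/T$.

**Assumption 3 (Asymptotic regime).** As $\delta\to0$, $K$ is fixed, $\liminf L_{\min}/\beta>0$, and $\log(1+\Gamma)+\log\log T=o(\beta^{1/3})$. SAM uses $\gamma=\beta^{-3/4}$ and $w=\lceil\beta^{1/5}\rceil$, and $\varepsilon_{sel}\to0$.

Under Assumption 2, the last requirement holds if the positive ratios $\Delta^{opt}_{i,g}/\sigma$ stay away from zero and $\log G=o(\beta^{1/5})$.

A *competitor* means any restarting policy under Assumption 1, and any reliable policy under Assumption 2.

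**Corollary 1 (Sharp threshold).** Suppose Assumption 3 and either Assumption 1 or 2 hold, and $\log G=o(\beta)$.

- If $\limsup H^*<1$, then $\mathbb P(\mathsf{Track})\to1$ for SAM.
- If $\liminf H^*>1$, then $\mathbb P(\mathsf{Track})\to0$ for every competitor.

**Discussion 2.** The case $G=1$ shows that the oracle's threshold for change $g$ is $M_{g,g}(h)=1$. Taking $d_g=L_g/2$ in Lemma 1(a) gives the second inequality in

$$\max_gM_{g,g}(h)\le H^*\le2\max_gM_{g,g}(h).$$

So compounding costs at most a factor of two in segment length. The next result shows that this factor cannot be improved.

Let $A_m$ be the $m\times m$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $1$. With $S=\mathrm{diag}(s)$, define for $r>4$

$$\kappa(r)=\inf\Big\{\sum_{g=1}^m(s_g-1)^2:\ m\ge1,\ s\in[1,\infty)^m,\ \lambda_{\max}(SA_mS)\ge r\Big\}.$$

For a standard Brownian motion $B$, let $\zeta_b$ be the first positive zero of the solution of

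$$dY'=Y\,(b\,dt-4\sqrt2\,dB),\qquad Y(0)=0,\quad Y'(0)=1.\tag{2}$$

**Corollary 2 (Equal segments and gaps).** Suppose Assumption 3 and either Assumption 1 or 2 hold. Let all $L_g=L$ and all $h_g=h$, and put $r=L/h$.

(a) *Below the critical spacing.* We have $H^*=\frac4r\cos^2\frac{\pi}{2G+2}$. Thus for fixed $r<4$, every competitor fails with probability tending to one by the first $g$ with $4\cos^2\frac\pi{2g+2}>r$.

(b) *At the critical spacing.* Suppose $\beta^{2/3}(r-4)\to b\in\mathbb R$ and $G/\beta^{1/3}\to t\in(0,\infty)$, where $\mathbb P(\zeta_b=t)=0$. Then for SAM,
$$\mathbb P(\mathsf{Track})\to\mathbb P(\zeta_b>t),$$
and no competitor has a larger limit superior.

(c) *Above the critical spacing.* Under Assumption 1, fix $r>4$ and let $G=\delta^{-\alpha+o(1)}$ with $0\le\alpha<1$. If $\alpha<\kappa(r)$, then $\mathbb P(\mathsf{Track})\to1$ for SAM. If $\alpha>\kappa(r)$, then $\mathbb P(\mathsf{Track})\to0$ for every competitor. Moreover,
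$$(\sqrt r/2-1)^2\le\kappa(r)\le(\sqrt{r/2}-1)^2 .$$

**Discussion 3.** Part (a) shows that the obstruction is not local. For every $m$ there is an environment in which any $m$ consecutive changes can be followed from an oracle start, but $m+1$ cannot.

Equation (2) is the Schrödinger equation with a white-noise potential. The classical formula of Frisch and Lloyd (1960) and Halperin (1965), which our proofs do not need, gives its mean spacing of zeros in terms of Airy functions:

$$\mathbb E\zeta_b=\pi^2\,16^{-1/3}\,(\mathrm{Ai}^2+\mathrm{Bi}^2)(16^{-2/3}b),\qquad \mathbb E\zeta_0\approx1.97 .$$

We now return to the parameter $\eta$. We take the oracle delay to be its first-order value $d_g^*$, defined by $I(L_{g-1},d^*_g)=h_g$.

**Corollary 3 (Critical $\eta$).** Suppose $L_g\le\theta L_{g-1}$ and $d_g^*\le\eta L_g$ for all $g\ge1$. If $\eta<1/(1+2\sqrt\theta)$, then

$$H^*\le\frac{(1+\sqrt\theta)^2}{\theta+1/\eta}<1 .$$

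If $L_g=\theta L_{g-1}$ and $d^*_g=\eta L_g$ for all $g\ge1$, then for any $\eta$,

$$H^*=\frac{1+\theta+2\sqrt\theta\cos\frac\pi{G+1}}{\theta+1/\eta}.$$

**Discussion 4.** The critical value is therefore $1/(1+2\sqrt\theta)$, which is $1/3$ for equal segments. Without a bound on $\theta$, no $\eta>0$ suffices, even for two changepoints.

The threshold also falls within the small-gap scenario of Mukherjee and Maillard (2019, Corollary 1), where $\Delta^2=K\log(T/G)/(T/G)$ and $\delta=1/T$. With equal segments, Gaussian rewards of variance $1/4$ and $G=T^\alpha$, we get $r\to2K(1-\alpha)$. For $K=2$ and $0<\alpha<1/2$, the oracle detects any given change in time, while every restarting policy at level $\delta$ fails after boundedly many.

**Corollary 4 (Exact gap-dependent regret).** Fix $G$, $\sigma$ and the means, with unique optimal arms. Let each $L_g/\beta$ converge in $(0,\infty)$. Set $\Delta_g=\Delta^{chg}_{i^*_{g-1},g}>0$ and suppose $\lim H^*<1$. With the parameters of Assumption 3, SAM has $\mathbb P(\mathsf{Track})\to1$ and

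$$\mathbb E[R_T]\le\sum_{g=1}^G\Delta^{opt}_{i^*_{g-1},g}\,d_g(h)+o(\beta).$$

Under Assumption 2, every reliable policy with $\mathbb P(\mathsf{Track})\to1$ has expected regret at least this sum minus $o(\beta)$.

**Discussion 5.** The familiar delay $h_g$ is replaced by the continued fraction $d_g(h)$ of (1), which involves every earlier segment. This lower bound is the cost of announcing the changes. It does not apply to learners that only seek small regret.

The corollaries are proved in Appendix E.

## 5. Numerical Illustration

Table 2 evaluates recursion (1) for equal segments and gaps. The oracle's delay equals the entry for $g=1$ at every changepoint, so the oracle succeeds in every row.

**Table 2: Compounded delays $d_g(h)/h$**

| $L/h$ | $\eta$ | $g=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| 2.5 | 0.67 | 1.67 | missed | | | |
| 3.5 | 0.40 | 1.40 | 1.91 | 2.69 | missed | |
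| 3.7 | 0.37 | 1.37 | 1.75 | 2.05 | 2.55 | missed |
| 4 | 0.33 | 1.33 | 1.60 | 1.71 | 1.78 | 1.82 |
| 5 | 0.25 | 1.25 | 1.36 | 1.38 | 1.38 | 1.38 |

## 6. Related Works

The compounded delay, the parameter $\eta$ and the global setting studied here come from Mukherjee and Maillard (2019). Restarting algorithms are also analysed by Liu et al. (2018), Cao et al. (2019), Besson et al. (2022), Komiyama et al. (2024) and Gerogiannis et al. (2026), and for a single stream by Yu et al. (2020). Their detection guarantees rest on sufficient separation conditions. We know of no earlier necessary and sufficient condition for a sequence of changes.

Other objectives avoid separation altogether. Auer et al. (2019) obtain near-minimax regret without detecting every change. Gafni et al. (2026) study the regret of estimating a mean under multiple changes.

For one change, lower bounds by change of measure are classical (Lai, 1998). Pollak and Siegmund (1991) treat an unknown initial mean. Maillard (2019) gives a delay bound that depends on the baseline length in the same fractional-linear way as one step of (1). Our detector combines known devices: scale-dependent thresholds (Dümbgen and Spokoiny, 2001) and geometric grids (Mukherjee and Maillard, 2019; Moen, 2025).

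Lemma 1 is a form of the classical link between chain sequences and positive Jacobi matrices (Wall and Wetzel, 1944). Random matrices like $M(x(z))$ describe disordered chains (Dyson, 1953), and the scaling in Corollary 2(b) is the band-edge scaling of Derrida and Gardner (1984). What is new here is that these objects give the optimal performance in a sequential detection problem.

## 7. Conclusions and Future Works

One eigenvalue decides whether detection delays compound to failure, and its random version gives the probability of failure. Three cases remain open. For unequal global gaps, our upper bound uses the smallest gap or that of the optimal arm, while our lower bound uses the largest. We have not determined how much unlimited memory helps under Assumption 1. Finally, the sharp constants are for Gaussian rewards, and other families will need a different effective sample size.

## Appendix A. Proof of Lemma 1 and a Coupling Lemma

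**Step 1. (Quadratic form)** For $v\in\mathbb R^G$ put $y_g=\sqrt{x_g}\,v_g$ and $y_0=y_{G+1}=0$. Then

$$v^\top M(x)v=\sum_{g=0}^G\frac{(y_g+y_{g+1})^2}{L_g}.\tag{3}$$

Let $n_g=L_g-d_g$. With the convention $0/0=0$, Cauchy–Schwarz gives

$$\frac{(y_g+y_{g+1})^2}{L_g}\le\frac{y_g^2}{d_g}+\frac{y_{g+1}^2}{n_g}.\tag{4}$$

**Step 2. (Part a)** If $x_g>0$, then $d_g$ and $n_{g-1}$ are positive. Summing (4) gives

$$v^\top Mv\le\sum_{g:\,x_g>0}v_g^2\,\frac{x_g}{I_g}\le\|v\|^2 .$$

**Step 3. (Part b)** Take the least $g$ with $d_g=L_g$, and the largest $f\le g$ with $d_{f-1}=0$. For $f\le k\le g$, the numbers $d_k$, $n_{k-1}$ and $x_k$ are positive.

Set $y_f=1$, set $y_{k+1}=y_kn_k/d_k$ for $f\le k<g$, and set all other coordinates to zero. Equality then holds in (4) on every segment. Hence

$$v^\top Mv=\sum_{k=f}^g v_k^2\,\frac{x_k}{I_k}\ge\|v\|^2>0 .$$

**Step 4. (Part c)** Suppose the claim holds before $g$, and let $n=L_{g-1}-d_{g-1}(x)>0$. If $x_g\ge I(n,L_g)$, part (b) contradicts $H(x)<1$. So $I(n,d)=x_g$ has a unique root in $(0,L_g)$, and this root is given by (1).

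Both comparisons follow by induction, since $I(n,d)$ is nondecreasing in $n$ and strictly increasing in $d$ when $n>0$. ∎

**Lemma 2 (Quantile coupling).** Let $V_1,\dots,V_G$ be extended-real variables adapted to a filtration $(\mathcal F_g)$, and let $F_g(d)=\mathbb P(V_g\le d\mid\mathcal F_{g-1})$. On an enlarged space there are independent standard normal variables $\xi_g$ with

$$F_g(V_g-)\le\Phi(\xi_g)\le F_g(V_g).$$

**Proof.** Take fresh independent uniform variables $U_g$ and set $\Phi(\xi_g)=(1-U_g)F_g(V_g-)+U_gF_g(V_g)$. This is the distributional transform (Rüschendorf, 2009). It is uniform conditionally on $\mathcal F_{g-1}$ and $U_1,\dots,U_{g-1}$, which together determine $\xi_1,\dots,\xi_{g-1}$. ∎

From now on write $a_g(n,d)=\Delta_g\sqrt{I(n,d)}/\sigma$. In Appendices B and C, $\mathcal F_g$ is the history through round $\min(\tau_g,T)$.

## Appendix B. Proof of the Guarantee for SAM (Theorem 1)

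**Step 1. (False alarms)** In a stationary environment, test $(j,k,q)$ fires with probability at most $2\delta/(9j^2k^2q^2)$. These bounds sum to $\frac29(\pi^2/6)^3\delta<\delta$. So SAM is restarting, and its first error among $G$ alarms is an early alarm with probability at most $G\delta$.

**Step 2. (Reduced delays)** Let $L'_g=(1-2\gamma)L_g$ and $e_g=\gamma L_g+2$. The hypothesis gives

$$L'_g+e_g+Kw+1\le L_g.\tag{5}$$

Epoch $g$ is the run that follows alarm $g-1$. It has an *accident* if its alarm is early, or if it selects an arm $i$ with $\Delta^{chg}_{i,g}<\Delta_g$.

Let $E_0$ be the sure event and $V_0=0$. If $E_{g-1}$ holds and epoch $g$ has no accident, put $V_g=(D_g-e_g)_+$. Otherwise put $V_g=0$. Let $E_g$ be the event that $E_{g-1}$ holds, epoch $g$ has no accident, and $V_g<L'_g$. By (5), the first $g$ alarms are on time on $E_g$.

Work on $E_{g-1}$, and put $n=L'_{g-1}-V_{g-1}$. Before $t_g$, epoch $g$ completes its selection and collects

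$$n^*=L_{g-1}-D_{g-1}-Kw\ge n+1$$

monitored rewards. It selects arm $i$ with conditional probability at most $\exp(-w(\Delta^{opt}_{i,g-1})^2/4\sigma^2)$. So the probability that, for some $g$, $E_{g-1}$ holds and epoch $g$ has a selection accident is at most $\varepsilon_{sel}$.

**Step 3. (One test suffices)** For every integer $m\in[1,T]$ there is a grid point in $[m/(1+\gamma),m]$ with index at most $J$. Indeed, take the largest $k$ with $(1+\gamma)^{k-1}\le m$.

Fix $d\in[0,L'_g]$. Choose such a point $u_j$ for $m=n^*$, and such a point $u_k$ for $m=\lfloor(d+e_g)/(1+\gamma)\rfloor$. Then

$$u_j\ge\frac n{1+\gamma},\qquad u_k\ge\frac{d+\gamma L_g}{(1+\gamma)^2}.$$

Let $N=q\lceil\gamma u_k\rceil$ be the least multiple of $\lceil\gamma u_k\rceil$ that is at least $n^*+u_k$. Then

$$N-n^*\le(1+\gamma)u_k\le d+e_g\le L_g .$$

So test $(j,k,q)$ compares a block in segment $g-1$ with a block in segment $g$. Also $q\le(L_{g-1}+L_g)/(\gamma u_k)\le4(1+\Gamma)/\gamma^2$, so the threshold of this test is at most $z_+$.

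Condition on the selected arm, and draw its monitored rewards in advance. After a selection accident, $V_g=0$. Otherwise the suitably signed test statistic is normal with variance one and mean at least $a_g(n,d)/(1+\gamma)$. If it exceeds the threshold, an alarm occurs at or before this test, and $V_g\le d$. Hence, on $E_{g-1}$,

$$\mathbb P(V_g\le d\mid\mathcal F_{g-1})\ge\Phi\Big(\frac{a_g(n,d)}{1+\gamma}-z_+\Big).\tag{6}$$

**Step 4. (Coupling)** Apply Lemma 2. If $V_g>0$, let $d$ increase to $\min(V_g,L'_g)$ in (6). On $E_{g-1}$ we obtain

$$(1+\gamma)^2x_g(z_+)\ge I\big(L'_{g-1}-V_{g-1},\ \min(V_g,L'_g)\big),\tag{7}$$

and this is trivial if $V_g=0$.

Suppose $\mathsf{Miss}$ occurs without any of the selection accidents counted in Step 2. Then for some $g$, the event $E_{g-1}$ holds and $V_g\ge L'_g$. Apply Lemma 1(b) to (7), with the lengths $L'_g$. By (3), this gives

$$H_{z_+}\ge\frac{1-2\gamma}{(1+\gamma)^2}\ge1-4\gamma .$$

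For sub-Gaussian rewards, (6) holds with $u\mapsto1-e^{-u_+^2/2}$ in place of $\Phi$. Use that distribution function in Lemma 2. The other steps are unchanged. ∎

## Appendix C. Proof of the Lower Bound for Restarting Policies (Theorem 2)

**Step 1. (A stationary alternative)** Condition on $\mathcal F_{g-1}$, with the first $g-1$ alarms on time. The new procedure has $n=L_{g-1}-D_{g-1}$ rounds before the change. Fix an integer $d\in[1,L_g]$ and consider its first $n+d$ rounds. If it alarms sooner, complete them by pulling arm 1.

Let $\mathbb P_0$ be the stationary environment with means $(n\mu_{i,g-1}+d\mu_{i,g})/(n+d)$. The true means differ from these by at most $d\Delta_g/(n+d)$ in the first $n$ rounds, and by at most $n\Delta_g/(n+d)$ in the last $d$.

In each round, append an auxiliary observation that the procedure ignores. It is $\mathcal N(0,\sigma^2)$ under $\mathbb P_0$. Under the true law, choose its mean so that its square, plus the squared shift of the pulled arm, equals the square of the bound just stated.

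**Step 2. (Neyman–Pearson)** Under $\mathbb P_0$, each increment of the log-likelihood ratio is now conditionally normal, with a deterministic variance and with mean equal to minus half that variance. The variances add up to $a^2$, where $a=a_g(n,d)$.

So, whatever the sampling rule, the likelihood ratio is $\exp(aZ-a^2/2)$ with $Z$ standard normal under $\mathbb P_0$. An alarm has $\mathbb P_0$-probability at most $\delta$. The Neyman–Pearson lemma gives

$$\mathbb P(D_g\le d\mid\mathcal F_{g-1})\le\Phi\big(a_g(n,d)-z_\delta\big).$$

We also have $\mathbb P(D_g\le0\mid\mathcal F_{g-1})\le\delta$, because the rounds before the change are stationary.

**Step 3. (Coupling)** Apply Lemma 2 to $(D_g)$. On $\mathsf{Track}$,

$$z_\delta+\xi_g\le a_g(L_{g-1}-D_{g-1},D_g)\quad\text{for all }g .$$

Hence $x_g(z_\delta)\le I(L_{g-1}-D_{g-1},D_g)$, and Lemma 1(a) gives $H_{z_\delta}\le1$. This is the first claim.

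If the first error is an early alarm $g$, then $\Phi(\xi_g)\le\delta$. Therefore

$$\{H_{z_\delta}>1\}\cap\{\Phi(\xi_g)>\delta\text{ for all }g\}\subset\mathsf{Miss}.$$

Both events on the left are increasing in the independent variables $\xi_g$. Such events are positively correlated, by Harris's inequality. This proves the second claim. ∎

## Appendix D. Proof of the Lower Bound with Unlimited Memory (Theorem 3)

**Step 1. (Stacks of rewards)** For each arm and segment, draw an infinite stack of independent rewards, which the pulls consume in order. Associate with change $g$ the stacks $(i_g,g-1)$ and $(i_g,g)$. Different changes have disjoint stacks, since $i_g\ne i_{g+1}$.

Take the difference between the averages of the first $n$ and the first $d$ entries of these two stacks, respectively. Sign and scale it to obtain $Z_g(n,d)\sim\mathcal N(a_g(n,d),1)$.

Let $P_g$ count the pulls of $i_g$ in $[t_g,\tau_g]$. Let $\mathcal A_g(n,d)$ be the event that the first $g$ alarms are on time, $N_{i_g,g-1}\le n$, and $P_g\le d$. This event depends on the two stacks only through the entries used in $Z_g(n,d)$.

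**Step 2. (An alarm needs evidence)** Let $\mathbb P_0$ give both stacks the mean $(n\mu_{i_g,g-1}+d\mu_{i_g,g})/(n+d)$. This removes changepoint $g$. All other changepoints remain, since the neighbouring ones move other arms.

In this environment, $\mathcal A_g(n,d)$ implies that $g-1$ alarms are on time and the next is early. Its $\mathbb P_0$-probability is therefore at most $\delta$. The likelihood ratio of the relevant entries is $\exp(aZ_g(n,d)-a^2/2)$, with $a=a_g(n,d)$. Consequently

$$\mathbb P\big(\mathcal A_g(n,d),\ Z_g(n,d)\le z\big)\le\delta e^{az-a^2/2}\le\delta e^{z^2/2}.\tag{8}$$

For an integer $m\in[1,T]$, let $\bar m$ be the least grid point $u_k\ge m$. At most $J$ values occur. Also $\bar m\le(1+\gamma)m$, because $\bar1=1$ and $\bar m\le\lceil(1+\gamma)(m-1)\rceil$ for $m\ge2$.

Let $\mathcal B$ be the union of the events in (8) over all $g$ and all pairs of these grid values. Then $\mathbb P(\mathcal B)\le GJ^2\delta e^{z^2/2}$.

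**Step 3. (A comparison chain)** Put $V_0=P_0=0$ and $n_g=L_g+2-V_g$, where

$$V_g=1+\max\{d\in\{1,\dots,L_g\}:Z_g(\bar n_{g-1},\bar d)\le z\},\qquad\max\emptyset=0 .$$

Then $1\le n_g\le T$. We claim that, on $\mathsf{Track}\setminus\mathcal B$,

$$V_g\le L_g\quad\text{and}\quad P_g\ge V_g-1\qquad\text{for all }g.\tag{9}$$

Assume this for $g-1$. Since $i_g\ne i_{g-1}$ when $g\ge2$, we have $N_{i_g,g-1}\le L_{g-1}-P_{g-1}\le n_{g-1}$.

If $V_g=1$, there is nothing to prove. Otherwise let $d=V_g-1$. Then $Z_g(\bar n_{g-1},\bar d)\le z$, so $\mathcal A_g(\bar n_{g-1},\bar d)$ fails. The only possible reason is $P_g>\bar d$. Hence $V_g\le P_g\le L_g$, which proves (9).

**Step 4. (Coupling)** Let $\mathcal G_g$ be generated by the stacks of changes $1,\dots,g$. The chain $(V_g)$ is adapted to this filtration, and the stacks of change $g$ are independent of $\mathcal G_{g-1}$. For integers $d\in[1,L_g]$,

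$$\mathbb P(V_g\le d\mid\mathcal G_{g-1})\le\mathbb P\big(Z_g(\bar n_{g-1},\bar d)>z\mid\mathcal G_{g-1}\big)\le\Phi\big(\sqrt{1+\gamma}\;a_g(n_{g-1},d)-z\big).$$

By Lemma 2 and (9), on $\mathsf{Track}\setminus\mathcal B$,

$$x_g(z)\le(1+\gamma)\,I(L_{g-1}+2-V_{g-1},V_g)\quad\text{for all }g.\tag{10}$$

Apply Lemma 1(a) with the lengths $L_g+2$. These are at most $(1+\gamma)L_g$, so (3) gives $H_z\le(1+\gamma)^2$. ∎

## Appendix E. Proofs of the Corollaries

In Theorem 3 take $z=z_-$, where $z_-^2=2\beta-2\log(\beta GJ^2)$. The additive error is then $1/\beta$.

Under Assumption 3, both $z_+/\sqrt{2\beta}$ and $z_\delta/\sqrt{2\beta}$ equal $1+o(\beta^{-2/3})$. The ratio $z_-/\sqrt{2\beta}$ is $1+o(1)$ if $\log G=o(\beta)$, and is $1+o(\beta^{-2/3})$ if $G=O(\beta^{1/3})$.

For each of these values of $z$, put $s_g=(z+\xi_g)_+/\sqrt{2\beta}$, so that $x_g(z)=h_gs_g^2$.

### E.1 Corollary 1

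If $\log G=o(\beta)$, then $\max_g|\xi_g|/\sqrt\beta\to0$ in probability. Monotonicity and homogeneity give

$$\min_gs_g^2\le H_z/H^*\le\max_gs_g^2 .$$

So $H_z/H^*\to1$ in probability. Also $G\delta\to0$. Theorems 1–3 give the result. ∎

### E.2 Corollary 2

Here $M(x(z))=SA_GS/r$, with $S=\mathrm{diag}(s_g)$.

**Step 1. (Part a)** The largest eigenvalue of $A_G$ is $2+2\cos\frac\pi{G+1}=4\cos^2\frac\pi{2G+2}$. The proofs of Theorems 1–3, and hence Corollary 1, apply equally to the first $g$ changepoints.

**Step 2. (Part b: principal minors)** Put $k=\beta^{1/3}$. By Theorems 1–3, it suffices to show that $\mathbb P(H_z<c)\to\mathbb P(\zeta_b>t)$ whenever $c$ and $z/\sqrt{2\beta}$ are $1+o(k^{-2})$. Weak inequalities are handled by replacing $c$ with $c+1/\beta$.

With probability tending to one, all $s_g$ are positive. Then $H_z<c$ exactly when $crS^{-2}-A_G$ is positive definite. Put $v_g=4-cr/s_g^2$ and define

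$$y_0=0,\qquad y_1=1,\qquad y_{g+1}=(2-v_g)y_g-y_{g-1}.$$

The leading principal minors of $crS^{-2}-A_G$ are $y_2,\dots,y_{G+1}$. So $H_z<c$ exactly when all of these are positive.

**Step 3. (Part b: scaling limit)** Extend the sequence $(\xi_g)$ beyond $G$. Uniformly over $g\le(t+1)k$, Taylor expansion gives

$$v_g=\frac{8\xi_g}{\sqrt{2\beta}}-\frac b{k^2}+o_{\mathbb P}(k^{-2}).$$

Let $W_g=k\sum_{j\le g}v_j$. By Donsker's theorem, $W_{\lfloor ku\rfloor}$ converges in law to $W(u)=4\sqrt2B(u)-bu$. By Skorokhod's representation, we may assume that the convergence is almost sure and uniform on $[0,t+1]$.

Set $Y_g=y_g/k$ and $U_g=y_{g+1}-y_g+W_gY_g$. The recursion becomes

$$Y_{g+1}-Y_g=\frac{U_g-W_gY_g}{k},\qquad U_{g+1}-U_g=\frac{W_g(U_g-W_gY_g)}k,$$

with $(Y_0,U_0)=(0,1)$. This is an Euler scheme for the linear system

$$Y'=U-WY,\qquad U'=W(U-WY),$$

whose coefficients are continuous. Gronwall's inequality gives uniform convergence to its solution. That solution satisfies $dY'=-Y\,dW$, which is (2).

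At a zero of $Y$ we have $Y'=U\ne0$, by uniqueness for linear systems. So if $\zeta_b<t$, then $Y$ is negative somewhere before $t$, and eventually some minor is negative.

If $\zeta_b>t$, all the minors are eventually positive. Away from the origin this follows from uniform convergence. Near the origin, the increments $y_{g+1}-y_g=U_g-W_gY_g$ are close to one. This proves (b).

**Step 4. (Part c: properties of $\kappa$)** The lower bound on $\kappa$ follows from $\lambda_{\max}(SA_mS)\le4\max_gs_g^2$. The upper bound follows by taking $m=1$.

Let $4<r'<r$, and let $s$ be feasible for $\kappa(r')$. The function $f(u)=\|A_m^{1/2}(\mathrm{Id}+u(S-\mathrm{Id}))\|$ is convex, with $f(0)\le2$ and $f(1)\ge\sqrt{r'}$. Hence $f(u)\ge2+u(\sqrt{r'}-2)$ for $u\ge1$. It follows that

$$\kappa(r)\le\Big(\frac{\sqrt r-2}{\sqrt{r'}-2}\Big)^2\kappa(r').\tag{11}$$

**Step 5. (Part c: $\alpha<\kappa(r)$)** By (11), we can choose $r'\in(4,r)$ with $\kappa(r')>\alpha$. Fix $m$ with $(1-1/m)r>r'$.

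For each residue $i$ modulo $m$, delete from $M=M(x(z_+))$ the entries $(g,g+1)$ and $(g+1,g)$ with $g\equiv i$. Each resulting matrix is block diagonal, with blocks of size at most $m$. The average of these $m$ matrices is $(1-1/m)M+\mathrm{diag}(M)/m$. So some block has largest eigenvalue at least $(1-1/m)H_{z_+}$.

Thus, for small $\delta$, the event $H_{z_+}\ge1-4\gamma$ forces $\sum(s_g-1)_+^2\ge\kappa(r')$ over some window of at most $m$ consecutive indices. On that window, $\sum\xi_g^2\ge2\beta(\kappa(r')-o(1))$.

By the chi-square tail bound and a union bound, this has probability at most $G\delta^{\kappa(r')-o(1)}\to0$. Since $G\delta\to0$ as well, Theorem 1 gives the claim.

**Step 6. (Part c: $\alpha>\kappa(r)$)** Choose $m$ and $s^\circ\in[1,\infty)^m$ with $\lambda_{\max}(S^\circ A_mS^\circ)>r$ and $\kappa^\circ=\sum(s_g^\circ-1)^2<\alpha$. Take $z=z_\delta$.

On each of $\lfloor G/m\rfloor$ disjoint windows, $s$ dominates $s^\circ$ coordinatewise with probability $\delta^{\kappa^\circ+o(1)}$. These events are independent, so at least one occurs with probability tending to one. In that case $H_{z_\delta}>1$, and Theorem 2 gives the claim. ∎

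### E.3 Corollary 3

Let $\theta_g=L_g/L_{g-1}\le\theta$. The condition on $d_g^*$ says that $L_g/h_g\ge\theta_g+1/\eta$. Take $d_g=L_g/(1+\sqrt\theta)$ for $g\ge1$. In the notation of Lemma 1,

$$\frac{L_g}{I_g}\le\theta_g\Big(1+\frac1{\sqrt\theta}\Big)+1+\sqrt\theta\le\theta_g+1+2\sqrt\theta .$$

When $1/\eta>1+2\sqrt\theta$, it follows that

$$\frac{h_g}{I_g}\le\frac{\theta_g+1+2\sqrt\theta}{\theta_g+1/\eta}\le\frac{(1+\sqrt\theta)^2}{\theta+1/\eta}<1 .$$

Lemma 1(a) and homogeneity give the first claim.

In the case of equality, $(\theta+1/\eta)M(h)$ has all diagonal entries equal to $1+\theta$ and all entries next to the diagonal equal to $\sqrt\theta$. Its largest eigenvalue is $1+\theta+2\sqrt\theta\cos\frac\pi{G+1}$. ∎

### E.4 Corollary 4

Here $\varepsilon_{sel}\to0$, and $x_g(z_\pm)/h_g\to1$ in probability. Recursion (1) is jointly homogeneous in $x$ and the lengths, and it is continuous where $H<1$. So relative perturbations of order $o(1)$ in these quantities change $d_g(h)$ by $o(\beta)$.

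**Step 1. (Upper bound)** By Appendix B, the event $E_G$ has probability tending to one, and it implies $\mathsf{Track}$. Apply Lemma 1(c) to (7), with the lengths $L'_g$. This gives

$$D_g\le V_g+e_g\le d_g(h)+o_{\mathbb P}(\beta).$$

With probability tending to one, all $G+1$ epochs select the optimal arm and the last epoch raises no alarm. The regret is then $\sum_g\Delta^{opt}_{i^*_{g-1},g}D_g+O(w)$. Since $R_T=O(\beta)$ always, the bound passes to expectations.

**Step 2. (Lower bound)** Under Assumption 2, Appendix D applies with $i_g=i^*_{g-1}$ and $z=z_-$. The event $\mathsf{Track}\setminus\mathcal B$ has probability tending to one. On this event, (9), (10) and Lemma 1(c) give

$$N_{i^*_{g-1},g}\ge P_g\ge V_g-1\ge d_g(h)-o_{\mathbb P}(\beta).$$

Multiply by $\Delta^{opt}_{i^*_{g-1},g}$ and sum over $g$. Since the regret is nonnegative, the bound passes to expectations. ∎
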